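# A Short Proof of the Deviation Bounds for Two-Point Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online convex optimization with two-point bandit feedback, a player learns only two values of each of $T$ loss functions on a subset of $\mathbb{R}^n$. Chiang, Lee and Lu (2013) bounded the regret in this setting by the deviation $D$ of the losses, obtaining $O(n^{3/2}\sqrt D)$ for linear, $O(n^2\sqrt{D+\ln T})$ for convex, and $O(n^2\ln(D+\ln T))$ for strongly convex functions. Their proof and its recent refinement both analyze the random gaps between visits to a coordinate. We give a short, self-contained proof of all three bounds, for the same algorithm, assumptions and learning rates, in which these gaps never appear. The error of the stored gradient contracts in mean square, so a single triangle inequality bounds it over the whole game. With other learning rates, the same argument gives $O(n^{3/2}\sqrt D)$ for convex functions, with no logarithmic factor, and recovers the best known bound $O(n\ln D)$ for strongly convex functions.

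**Keywords:** Online Convex Optimization, Regret, Deviation, Two-Point Bandit, Contraction.

## 1. Introduction

Online convex optimization is a game of $T$ rounds on a convex set $\mathcal K\subseteq\mathbb R^n$. In round $t$, a player commits to a point of $\mathcal K$ and is charged according to a convex function $f_t$ that she has not yet seen. Her regret is the amount by which her total charge exceeds that of the best single point.

When each function is revealed after its round, the regret can be kept to order $\sqrt T$ for convex losses (Zinkevich, 2003) and to order $\ln T$ for strongly convex ones (Hazan et al., 2007). Chiang et al. (2012) showed that for smooth losses, $T$ can be replaced in both bounds by the deviation

$$D=\sum_{t=1}^T d_t^2,\qquad d_t=\max_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|,\qquad f_0=0.$$

This quantity, also called gradient variation, is small when the losses change slowly.

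In the two-point bandit model of Agarwal et al. (2010), the player sees just two values of $f_t$ and pays their average. Chiang et al. (2013) proved that deviation bounds survive this restriction. Their Theorems 10, 13 and 16 bound the expected regret of one meta algorithm by $O(n^{3/2}\sqrt D)$, $O(n^2\sqrt{D+\ln T})$ and $O(n^2\ln(D+\ln T))$ for linear, convex and strongly convex losses. Yu et al. (2026) improved the last two bounds to $\tilde O(n^{3/2}\sqrt D)$ and $O(n\ln(nD))$, where $\tilde O$ hides logarithms of $n$ and $T$. Wang et al. (2026) bounded the regret by the cumulative error of an arbitrary gradient predictor, and they discuss the result of Chiang et al. (2013) as a special case.

The difficulty lies in bounding that prediction error by $D$. The algorithm stores a guess of the gradient and refreshes one random entry per round. Chiang et al. (2013) trace each entry back to its last refresh, so that every change in the gradient is weighted by the length of a sampling gap. For nonlinear losses, the gaps and the gradients are correlated. To separate them, their proof gives up a factor of $n$ in one term, and in another it conditions on all gaps being $O(n\ln T)$. Yu et al. (2026) keep the decomposition into gaps and control the longest one through the coupon collector's problem.

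We look only one round back. A refresh removes a $1/n$ fraction of the squared error in expectation, however that error arose. The total error is therefore at most a fixed fraction of itself plus the total change of the gradient, and rearranging bounds it (Lemma 4). The one-round contraction is known in offline optimization. It underlies the SEGA method of Hanzely et al. (2018), which uses the same pair of estimators, and Shestakov et al. (2025, Lemma 8) state a recursion for the distance between the stored and the current gradient of a fixed objective. See also Veprikov et al. (2024) for finite differences. Our contribution is to apply it to changing losses, where it makes the analysis of gaps unnecessary.

Lemma 4 replaces Lemmas 7, 8, 9 and 12 of Chiang et al. (2013), as well as the coupon collector argument of Yu et al. (2026). It uses no waiting times, tail bounds or bad events, and it treats linear and nonlinear losses alike. Together with the standard gradient descent calculation, which we include in full, it gives one inequality with a free parameter (Theorem 5). Each of the three theorems follows by choosing that parameter, and the strongly convex one no longer needs its own cancellation or case distinction. We also obtain $O(n^{3/2}\sqrt D)$ for convex losses without logarithms. For that bound the learning rate depends on $D$, as it does in Chiang et al. (2013), whereas the rate of Yu et al. (2026) does not.

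## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis, and $\mathcal P_{\mathcal X}$ for the projection onto a closed convex set $\mathcal X$. A player who picks $w_t,w_t'\in\mathcal K$ in round $t$ has expected regret

$$\mathrm{Reg}=\mathbb E\left[\sum_{t=1}^T\frac{f_t(w_t)+f_t(w_t')}{2}\right]-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

The assumptions are those of Chiang et al. (2013). The set $\mathcal K$ is closed and convex, with $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$ for some $0<r\le R$. The losses are fixed before the game, and for all $x,y\in\mathcal K$ they satisfy $\|\nabla f_t(x)\|\le G$, $\|\nabla f_t(x)-\nabla f_t(y)\|\le\lambda\|x-y\|$, and

$$f_t(x)-f_t(y)\le\langle\nabla f_t(x),x-y\rangle-\frac H2\|x-y\|^2. \tag{1}$$

Here $H=\lambda=0$ for linear losses, $H=0$ for convex losses, and $0<H\le\lambda$ for strongly convex losses. We take $D>0$, since otherwise every loss is constant.

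All our bounds are explicit. When we abbreviate them with $O(\cdot)$ for nonlinear losses, we adopt the convention of Chiang et al. (2013) that $r,R,G,\lambda,H$ are constants, while $T$ and $D$ are large and at least $n$.

Two textbook properties of projections will be used. Appendix A recalls their proofs.

**Proposition 1** *(a) If $y'=\mathcal P_{\mathcal X}(y-\eta g)$ and $z\in\mathcal X$, then $2\eta\langle g,y'-z\rangle\le\|y-z\|^2-\|y'-z\|^2-\|y'-y\|^2$. (b) For all $p,q$, we have $\|\mathcal P_{\mathcal X}(p)-\mathcal P_{\mathcal X}(q)\|\le\|p-q\|$.*

## 3. Meta Algorithm

Algorithm 1 is the algorithm of Chiang et al. (2013). The vector $\hat g_t$ is its stored guess of the gradient.

---

**Algorithm 1** META (Chiang et al., 2013)

Start from $\mathcal X=(1-\delta/r)\mathcal K$ and $x_1=\hat x_1=\hat g_0=\mathbf 0$. For $t=1,\dots,T$:

1. Draw a fresh uniform index $i_t\in\{1,\dots,n\}$.
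2. Query $f_t$ at $w_t=\hat x_t+\delta\mathbf e_{i_t}$ and $w_t'=\hat x_t-\delta\mathbf e_{i_t}$.
3. Form the quotient $v_{t,i_t}=(f_t(w_t)-f_t(w_t'))/(2\delta)$.
4. Obtain $\hat g_t$ by overwriting entry $i_t$ of $\hat g_{t-1}$ with $v_{t,i_t}$, and put $g_t=\hat g_{t-1}+n(\hat g_t-\hat g_{t-1})$.
5. Move to $x_{t+1}=\mathcal P_{\mathcal X}(x_t-\eta_tg_t)$ and $\hat x_{t+1}=\mathcal P_{\mathcal X}(x_{t+1}-\eta_{t+1}\hat g_t)$.

---

We allow any positive learning rates such that $\eta_t$ is determined by $i_1,\dots,i_{t-1}$ and

$$H\eta_1\le 2,\qquad 0\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac H2. \tag{2}$$

We also allow any $0<\delta\le r/(2\sqrt{nT})$. The queries are feasible because $\mathcal X+\delta\mathbb B\subseteq(1-\delta/r)\mathcal K+(\delta/r)\mathcal K=\mathcal K$. Exploration will cost

$$\varepsilon=\delta T\left(G+GR/r+2R\lambda\sqrt n\right),$$

which the player can make as small as she likes. For the choice $\delta=o(1/(n^2T))$ of Chiang et al. (2013), it is $o(1)$.

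For the analysis, let $v_t$ be the vector of all $n$ quotients $v_{t,i}=(f_t(\hat x_t+\delta\mathbf e_i)-f_t(\hat x_t-\delta\mathbf e_i))/(2\delta)$. By the mean value theorem, $v_{t,i}$ is the $i$th partial derivative of $f_t$ at a point within distance $\delta$ of $\hat x_t$. Hence

$$|v_{t,i}|\le G,\qquad\|v_t-\nabla f_t(\hat x_t)\|\le\sqrt n\,\lambda\delta. \tag{3}$$

With $v_0=\hat x_0=\mathbf 0$, define

$$u_t=v_t-\hat g_{t-1},\qquad s_t=\|g_t-\hat g_{t-1}\|^2,\qquad W=\sum_{t=1}^T\|\hat x_t-\hat x_{t-1}\|^2.$$

Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_{t-1}$, which determine $\hat x_t$, $v_t$ and $u_t$. By step 4, $g_t-\hat g_{t-1}=nu_{t,i_t}\mathbf e_{i_t}$, and $v_t-\hat g_t$ is $u_t$ with entry $i_t$ set to zero. Averaging over $i_t$ gives

$$\mathbb E_t[g_t]=v_t,\qquad\mathbb E_t[s_t]=n\|u_t\|^2,\qquad\mathbb E_t\|v_t-\hat g_t\|^2=\left(1-\frac1n\right)\|u_t\|^2. \tag{4}$$

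The next two lemmas are standard. The first passes from the losses to their estimated gradients, as in Flaxman et al. (2005) and Agarwal et al. (2010). The second is the deterministic gradient descent calculation of Chiang et al. (2012, 2013). They are proved in Appendices B and C.

**Lemma 2** *For some nonrandom $\pi\in\mathcal X$,*

$$\mathrm{Reg}\le\mathbb E\sum_{t=1}^T\left(\langle g_t,\hat x_t-\pi\rangle-\frac H2\|\hat x_t-\pi\|^2\right)+\varepsilon.$$

**Lemma 3** *For every $\pi\in\mathcal X$,*

$$\sum_{t=1}^T\left(\langle g_t,\hat x_t-\pi\rangle-\frac H2\|\hat x_t-\pi\|^2\right)\le\frac{R^2}{2\eta_1}+2\sum_{t=1}^T\eta_ts_t-\frac W{4\eta_1}.$$

The main step is to relate $s_t$ to the deviation.

**Lemma 4** $\ \mathbb E\sum_{t=1}^Ts_t\le12n^3\left(D+\lambda^2(\mathbb E[W]+R^2)\right)$.

**Proof** On sequences of random vectors, use the $L^2$ norm $N(y)=\left(\sum_{t=1}^T\mathbb E\|y_t\|^2\right)^{1/2}$, which is finite because the probability space is finite. Let $\Delta_t=v_t-v_{t-1}$, so that

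$$u_t=(v_{t-1}-\hat g_{t-1})+\Delta_t.$$

Since $v_0-\hat g_0=\mathbf 0$, the triangle inequality and the last identity in (4) give

$$N(u)\le\sqrt{1-\frac1n}\,N(u)+N(\Delta)\le\left(1-\frac1{2n}\right)N(u)+N(\Delta).$$

Thus $N(u)\le2nN(\Delta)$, and the middle identity in (4) gives

$$\mathbb E\sum_{t=1}^Ts_t=nN(u)^2\le4n^3N(\Delta)^2.$$

By (3) and smoothness, $\|\Delta_t\|\le d_t+\lambda\|\hat x_t-\hat x_{t-1}\|+2\sqrt n\,\lambda\delta$. Squaring and summing yields $N(\Delta)^2\le3(D+\lambda^2\mathbb E[W]+4nT\lambda^2\delta^2)$, and $4nT\delta^2\le R^2$ by the choice of $\delta$. ■

Now fix a number $b\ge0$ with $96n^3\lambda^2\eta_1b\le1$, and write $\eta_t=b+(\eta_t-b)$ in the sum on the right of Lemma 3. By Lemma 4, the first part contributes

$$2b\,\mathbb E\sum_{t=1}^Ts_t\le24bn^3D+\frac{\mathbb E[W]+R^2}{4\eta_1}.$$

The two terms in $W$ cancel in expectation, and Lemma 2 gives our general bound.

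**Theorem 5** *If the learning rates satisfy (2), then for every $b\ge0$ with $96n^3\lambda^2\eta_1b\le1$,*

$$\mathrm{Reg}\le\frac{R^2}{\eta_1}+24bn^3D+2\,\mathbb E\sum_{t=1}^T(\eta_t-b)s_t+\varepsilon.$$

The number $b$ occurs only in the analysis, so it may depend on $D$ even when the learning rates do not.

## 4. Linear Loss Functions

Here $H=\lambda=0$, so every constant rate $\eta_t=\eta$ and every $b\ge0$ are allowed. Taking $b=\eta$ removes the sum in Theorem 5 and leaves

$$\mathrm{Reg}\le\frac{R^2}\eta+24\eta n^3D+\varepsilon. \tag{5}$$

Substituting the rate of Chiang et al. (2013) proves their Theorem 10.

**Theorem 6** *For linear losses, Algorithm 1 with $\eta_t=R/\sqrt{n^3D}$ has $\mathrm{Reg}\le25Rn^{3/2}\sqrt D+\varepsilon$.*

## 5. Convex Loss Functions

The only change is that the choice $b=\eta$ now requires $96n^3\lambda^2\eta^2\le1$. So (5) holds for every constant rate with $10\lambda n^{3/2}\eta\le1$.

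Chiang et al. (2013) use a rate of the form $\eta=c/(n^2\sqrt{D+\ln T})$. It meets this condition for $T\ge3$ and $0<c\le1/(1+10\lambda)$, and substituting it in (5) proves their Theorem 13. Balancing the two terms of (5) gives a better bound.

**Theorem 7** *For convex losses, Algorithm 1 with the rate above has*

$$\mathrm{Reg}\le(R^2/c+24c)\,n^2\sqrt{D+\ln T}+\varepsilon.$$

*With $1/\eta_t=n^{3/2}(5\sqrt D/R+10\lambda)$, it has*

$$\mathrm{Reg}\le10n^{3/2}\left(R\sqrt D+\lambda R^2\right)+\varepsilon.$$

## 6. Strongly Convex Loss Functions

When $H>0$ the rates may decrease, and the sum in Theorem 5 stops growing once they fall below $b$. The rate of Chiang et al. (2013) is

$$\eta_t=\frac1{Z_{t-1}+H/2},\qquad\text{where}\quad Z_t=1+\frac H{2\gamma}\sum_{\tau=1}^ts_\tau\quad\text{and}\quad\gamma=5n^2G^2.$$

By (3), all entries of $v_t$ and $\hat g_{t-1}$ lie in $[-G,G]$, so $s_t\le\gamma$. Hence $0\le Z_t-Z_{t-1}\le H/2$, which gives both (2) and $\eta_t\le1/Z_t$. For $0<b\le1$, the usual comparison with an integral shows that

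$$\frac H{2\gamma}\sum_{t=1}^T(\eta_t-b)s_t\le\sum_{t=1}^T\left(\frac1{Z_t}-b\right)(Z_t-Z_{t-1})\le\int_1^{Z_T}\left(\frac1z-b\right)dz\le\ln\frac1b,$$

where the last step holds because the integrand is negative beyond $1/b$. Take $1/b=1+96n^3(\lambda^2+D)$. This is allowed in Theorem 5 since $\eta_1\le1$, and it makes $24bn^3D\le1/4$. We obtain their Theorem 16, without the $\ln T$.

**Theorem 8** *For $H$-strongly convex losses, Algorithm 1 with the rate above has*

$$\mathrm{Reg}\le\frac{20n^2G^2}H\ln\left(1+96n^3(\lambda^2+D)\right)+\left(1+\frac H2\right)R^2+\frac14+\varepsilon=O(n^2\ln D)+\varepsilon.$$

This completes the proof of the three original theorems.

The sharper bound of Yu et al. (2026) also follows from Theorem 5. We borrow their two ingredients: a deterministic rate, which they take from Chen et al. (2023), and a bound on the mean of $s_t$ in place of its maximum.

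Let $\eta_t=2/(Ht)$, which satisfies (2). Suppose also that $\delta\le G/(\lambda\sqrt n)$, so that $\|v_t\|\le2G$ by (3). Since $\mathbb E_t\|\hat g_t\|^2=(1-\frac1n)\|\hat g_{t-1}\|^2+\frac1n\|v_t\|^2$, induction gives $\mathbb E\|\hat g_t\|^2\le4G^2$. Then (4) gives $\mathbb E[s_t]\le16nG^2$.

Put $m=384n^3(\lambda^2/H^2+D/G^2)\ge1$ and $b=2/(Hm)$. This $b$ is allowed in Theorem 5, and $24bn^3D\le G^2/(8H)$. Only rounds $t\le m$ can have $\eta_t>b$, so

$$2\,\mathbb E\sum_{t=1}^T(\eta_t-b)s_t\le\frac{64nG^2}H\sum_{t\le m}\frac1t\le\frac{64nG^2}H(1+\ln m).$$

**Theorem 9** *For $H$-strongly convex losses, with $\delta$ and $m$ as above, Algorithm 1 with $\eta_t=2/(Ht)$ has*

$$\mathrm{Reg}\le\frac{65nG^2}H(1+\ln m)+\frac{HR^2}2+\varepsilon=O(n\ln D)+\varepsilon.$$

## Appendix A. Proof of Proposition 1

The projection $p'=\mathcal P_{\mathcal X}(p)$ satisfies $\langle p-p',z-p'\rangle\le0$ for all $z\in\mathcal X$. With $p=y-\eta g$, this reads $2\eta\langle g,y'-z\rangle\le2\langle y'-y,z-y'\rangle$, and the right side equals that of (a). For (b), let $q'=\mathcal P_{\mathcal X}(q)$. Adding the inequality for $p$ at $z=q'$ to the one for $q$ at $z=p'$ gives $\|p'-q'\|^2\le\langle p-q,p'-q'\rangle$, and the Cauchy–Schwarz inequality finishes the proof. ■

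## Appendix B. Proof of Lemma 2

Let $\bar\pi$ minimize $\sum_tf_t$ over $\mathcal K$, and put $\pi=(1-\delta/r)\bar\pi\in\mathcal X$. Since $f_t$ is $G$-Lipschitz,

$$\frac{f_t(w_t)+f_t(w_t')}2-f_t(\bar\pi)\le f_t(\hat x_t)-f_t(\pi)+\delta(G+GR/r).$$

By (1), (3) and $\|\hat x_t-\pi\|\le2R$,

$$f_t(\hat x_t)-f_t(\pi)\le\langle v_t,\hat x_t-\pi\rangle-\frac H2\|\hat x_t-\pi\|^2+2R\sqrt n\,\lambda\delta.$$

By (4), $\langle v_t,\hat x_t-\pi\rangle=\mathbb E_t\langle g_t,\hat x_t-\pi\rangle$. Take expectations and sum over $t$. ■

## Appendix C. Proof of Lemma 3

For every $t\ge1$, the points $\hat x_t$ and $x_{t+1}$ are the projections of $x_t-\eta_t\hat g_{t-1}$ and $x_t-\eta_tg_t$. Proposition 1(b) therefore gives $\|\hat x_t-x_{t+1}\|\le\eta_t\sqrt{s_t}$. Put $M_t=\|\hat x_t-x_t\|^2+\|x_{t+1}-\hat x_t\|^2$. Applying the Cauchy–Schwarz inequality to the first term below and Proposition 1(a) to the other two, we get

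$$\begin{aligned}\langle g_t,\hat x_t-\pi\rangle&=\langle g_t-\hat g_{t-1},\hat x_t-x_{t+1}\rangle+\langle\hat g_{t-1},\hat x_t-x_{t+1}\rangle+\langle g_t,x_{t+1}-\pi\rangle\\&\le\eta_ts_t+\frac{\|x_t-\pi\|^2-\|x_{t+1}-\pi\|^2-M_t}{2\eta_t}.\end{aligned}$$

Also, since $\|x_{t+1}-\pi\|^2\le2\|\hat x_t-\pi\|^2+2\eta_t^2s_t$ and $H\eta_t\le2$,

$$-\frac H2\|\hat x_t-\pi\|^2\le\eta_ts_t-\frac H4\|x_{t+1}-\pi\|^2.$$

Adding the two bounds and using (2) gives

$$\langle g_t,\hat x_t-\pi\rangle-\frac H2\|\hat x_t-\pi\|^2\le2\eta_ts_t+\frac{\|x_t-\pi\|^2}{2\eta_t}-\frac{\|x_{t+1}-\pi\|^2}{2\eta_{t+1}}-\frac{M_t}{2\eta_1}.$$

Summed over $t$, the middle terms telescope to at most $R^2/(2\eta_1)$. Finally, $W\le2\sum_tM_t$, because $\hat x_1=\hat x_0$ and $\|\hat x_t-\hat x_{t-1}\|^2\le2\|\hat x_t-x_t\|^2+2\|x_t-\hat x_{t-1}\|^2$ for $t\ge2$. ■
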